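\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{\bf Denoising with Convolutional Generators:\\ A Short Proof via a Channel-wise Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An untrained convolutional generator removes noise from an image when it is fitted to that image by gradient descent and stopped early. Heckel and Soltanolkotabi proved this for two-layer ReLU generators whose number of channels is linear in the signal dimension. In this paper we give a short proof of their result. We observe that, along two fixed directions, everything a channel can contribute to the dynamics is dominated by one bounded scalar function of its initial weights. Scalar concentration then controls all gradient steps at once, and an induction on a single number finishes the argument. The proof also gives more. The width needed for accuracy $\epsilon$ drops from order $n/\epsilon^8$ to $n/\epsilon^6$, and the description of the dynamics holds for all iterations.
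\end{abstract}

\section{Introduction}

Convolutional networks can restore images without having been trained. The deep image prior~\cite{UVL18} and the deep decoder~\cite{HH19} do so by fitting a randomly initialized generator to one corrupted image. A wide generator eventually reproduces the corruption too, but it reproduces the image first.

Heckel and Soltanolkotabi~\cite{HS20a} explained this for a two-layer generator with a fixed convolution. Their denoising theorem rests on the following fact:
\begin{center}
\emph{Gradient descent on a wide generator acts on its target almost like a linear filter.}
\end{center}
Their proof constructs an auxiliary linear model and couples it to the network, in both weights and residuals, through a four-step induction. The hypotheses of the coupling are verified with a matrix concentration inequality, a factorization lemma, bounds on Hadamard products, and a count of sign changes through order statistics. We replace all of this with one lemma and one scalar induction. The lemma comes from a simple observation:
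\begin{center}
\emph{The worst case over all nearby weights can be taken one channel at a time,\\ which leaves an average of independent bounded scalars.}
\end{center}

\subsection{Contributions and overview}

\begin{itemize}
\item We prove the denoising theorem of~\cite{HS20a} and the two results on the dynamics from which it is derived, including the one for arbitrary fixed matrices. The argument is in Appendices~\ref{app:proof} and~\ref{app:lemma}. Its only outside inputs are the scalar Hoeffding inequality, a net of the sphere, and Gaussian concentration.
\item The same argument improves the result. With $\kappa$ the condition number defined below, the general theorem of~\cite{HS20a} asks for at least order $n\kappa^{18}/\xi^8$ channels to reach accuracy $\xi$ up to a finite time. With the same initialization and step size, order $n\kappa^{16}/\xi^6$ channels suffice for all times. A larger initialization lowers $\kappa^{16}$ to $\kappa^{12}$.
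\item Two probability statements in~\cite{HS20a} are false at the extremes of their parameter ranges, namely for very small $\epsilon$ in its Theorem~1 and very small $\delta$ in its Theorem~3. We prove them as printed for $\epsilon\gtrsim\sqrt{\log(n)/n}$ and $\delta\ge e^{-n\kappa^4/5}$, and with an explicit correction otherwise. Appendix~\ref{app:compare} gives the counterexamples.
\end{itemize}

\section{Two-layer convolutional generators}

Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm. The generator is
\[
G(C)=\relu(UC)v=\sum_{\ell=1}^k v_\ell\,\relu(Uc_\ell).
\]
Its weights are the columns, or channels, $c_1,\dots,c_k$ of $C\in\R^{n\times k}$. Half of the entries of $v$ equal $1/\sqrt k$ and half equal $-1/\sqrt k$. The fixed matrix $U\in\R^{n\times n}$ has rows $u_1,\dots,u_n$ and norm $\beta=\|U\|>0$. With the convention $\relu'(0)=0$, the Jacobian of one channel is
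\[
J(c)=\mathrm{diag}\big(\relu'(Uc)\big)\,U,\qquad \|J(c)\|\le\beta .
\]

We fit a signal $y$ by gradient descent on $\frac12\|G(C)-y\|^2$ with step size $0<\eta\le1/\beta^2$. Writing $c_\ell^t$ for the columns of the iterate $C_t$, the updates are
\begin{equation}\label{eq:gd}
c_\ell^{t+1}=c_\ell^t-\eta v_\ell J(c_\ell^t)^Tr_t,\qquad r_t=G(C_t)-y .
\end{equation}
The initialization $C_0$ is $\omega$ times a matrix of i.i.d.\ standard Gaussians that is independent of $y$.

The dynamics are governed by the matrix
\[
\Sigma=\E_{c\sim\mathcal N(0,I)}\big[J(c)J(c)^T\big]=\sum_{i=1}^n\sigma_i^2w_iw_i^T,\qquad \sigma_1\ge\dots\ge\sigma_n\ge0,
\]
with orthonormal eigenvectors $w_i$. Each entry of $Uc$ is positive with probability at most $1/2$, so $a^T\Sigma a=\E\|J(c)^Ta\|^2\le\beta^2\|a\|^2/2$. In particular, the condition number $\kappa=\beta/\sigma_n$ obeys $\kappa^2\ge2$.

The generator is \emph{convolutional} if $U$ is the circulant matrix of a kernel $u$. Then $\beta=\|Fu\|_\infty$, where $F$ is the discrete Fourier transform. Moreover, the $w_i$ are the trigonometric basis functions, and the $\sigma_i$ form the \emph{dual kernel} of~\cite{HS20a} (see Appendix~\ref{app:circ}). As in the proofs of~\cite{HS20a}, the basis functions are numbered by decreasing weight $\sigma_i$. If the weights decay with frequency, $w_1,\dots,w_p$ are the $p$ functions of lowest frequency.

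\section{Warmup: The linear filter}

Let $P=I-\eta\Sigma$, so that $0\preceq P\preceq I$. If the output started at zero and each step multiplied the residual by $P$, the output after $\tau$ steps would be $(I-P^\tau)y$. This filter passes the leading eigenvectors first.

\begin{proposition}\label{prop:lin}
Let $y=x+z$ with $x\in\mathrm{span}(w_1,\dots,w_p)$. Then
\[
\|(I-P^\tau)y-x\|\le(1-\eta\sigma_p^2)^\tau\|x\|+E_\tau(z),
\]
where
\[
E_\tau(z)=\|(I-P^\tau)z\|=\sqrt{\sum_{i=1}^n\big((1-\eta\sigma_i^2)^\tau-1\big)^2\langle w_i,z\rangle^2}.
\]
\end{proposition}

This calculation, from~\cite{HS20a}, is the triangle inequality applied to $-P^\tau x+(I-P^\tau)z$. What needs proof is that the generator follows the filter.

\section{Gradient descent on convolutional generators}\label{sec:main}

Consider a convolutional generator with $\sigma_n>0$ and an accuracy $\epsilon\in(0,1]$. Both conditions are also used in the proofs of~\cite{HS20a}. Fix any constant $\nu\ge4$, and suppose that
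\begin{equation}\label{eq:setting}
\omega=\frac{\epsilon}{\nu\beta}\,\frac{\|y\|}{\sqrt n},\qquad
k\ge C_u\frac{n}{\epsilon^6},\qquad C_u=16c_0\nu^2\kappa^{12},
\end{equation}
where $c_0$ is a numerical constant. For a given $\nu$, the factor $C_u$ depends only on the kernel.

\begin{theorem}[Denoising]\label{thm:denoise}
Let $1\le p<n$, let $x\in\mathrm{span}(w_1,\dots,w_p)$, and let $y=x+z$ with $z\sim\mathcal N(0,\frac{\varsigma^2}{n}I)$. Assume~\eqref{eq:setting}, and stop gradient descent at
\[
\tau=\Big\lfloor\log\big(1-\sqrt{p/n}\big)\big/\log\big(1-\eta\sigma_{p+1}^2\big)\Big\rfloor .
\]
Then for every $s\ge0$, with probability at least $1-e^{-4n/5}-e^{-n\epsilon^2/32-2s^2/9}$,
\begin{equation}\label{eq:denoise}
\|G(C_\tau)-x\|\le(1-\eta\sigma_p^2)^\tau\|x\|+\varsigma\,\frac{\sqrt{2p}+s}{\sqrt n}+\epsilon\|y\| .
\end{equation}
\end{theorem}

For $s=0$, inequality~\eqref{eq:denoise} is exactly the bound of~\cite[Thm.~1]{HS20a}. It holds with probability at least $1-1/n^2$ once $\epsilon^2\ge32\log(2n^2)/n$. For smaller $\epsilon$, the choice $s=5\sqrt{\log n}$ gives the same probability. Some such term is needed as $\epsilon\to0$, because the noise itself fluctuates (Appendix~\ref{app:compare}). Theorem~\ref{thm:denoise} follows from a statement about the whole trajectory.

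\begin{theorem}[Reconstruction dynamics]\label{thm:dyn}
Let $y=x+z$ with $x\in\mathrm{span}(w_1,\dots,w_p)$ and $z$ fixed, and assume~\eqref{eq:setting}. With probability at least $1-e^{-4n/5}\ge1-1/n^2$, for all $\tau\ge0$,
\[
\|G(C_\tau)-x\|\le(1-\eta\sigma_p^2)^\tau\|x\|+E_\tau(z)+\frac\epsilon2\|y\| .
\]
\end{theorem}

This contains~\cite[Thm.~2]{HS20a}, without its restrictions $\tau\le100/(\eta\sigma_p^2)$ and $\epsilon\le\sigma_p/\sigma_1$.

The proof, given in the appendix, starts from an exact identity $r_{t+1}=(I-\eta K_t)r_t$. Here $K_t$ is an average of products $J(c')J(c'')^T$, with $c'$ and $c''$ on the path of a single channel. If these points are close to the initial value $c$ of that channel, then for unit vectors $a,b$,
\[
a^TJ(c')J(c'')^Tb\le a^TJ(c)J(c)^Tb+\beta^2\big(\|\Pi(c)a\|+\|\Pi(c)b\|\big),
\]
where $\Pi(c)$ keeps the coordinates at which $Uc$ is nearly zero. The right side, which we call the envelope, is bounded and depends only on $c$. Its mean is only slightly above $a^T\Sigma b$. Hoeffding's inequality and a union bound over $81^n$ pairs $(a,b)$ therefore give $K_t\approx\Sigma$, and a width linear in $n$ pays for that union bound. It remains to keep the channels near their initial values, which amounts to bounding the number $\eta\sum_t\|r_t\|$.

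\section{Related literature}

The model, the denoising theorem, and the role of the trigonometric basis are due to Heckel and Soltanolkotabi~\cite{HS20a}. Their proof builds on~\cite{OS19b,OFLS19}, and they extended it to compressive sensing in~\cite{HS20b}. The closest later work is that of Jahn and Jin~\cite{JJ24}, who treat linear inverse problems and remove the dependence on $\sigma_n$ over a horizon of $T$ steps. They keep the auxiliary linear model and the four-step induction. For $\eta=\beta=1$, their width is of order $n\log(n/\delta)T^{13}/\xi^8$, with $\xi$ the relative accuracy and $\delta$ the failure probability. In the denoising case, Theorem~\ref{thm:general} below needs order $nT^6/\xi^6$, likewise with no dependence on $\sigma_n$.

All of these results belong to the theory of the neural tangent kernel~\cite{JGH18}. Short comparisons with the linearized dynamics are known for gradient flow on smooth models~\cite{COB19} and were sharpened in~\cite{BL23}, but they do not cover the ReLU.

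Several of our ingredients come from earlier analyses of ReLU networks. Bounding the motion of each neuron by induction, and using Gaussian anti-concentration for the activations that can change, are ideas of Du et al.~\cite{DZPS19}. Unrolling the residual around $(I-\eta\Sigma)^t$ is from Arora et al.~\cite{ADHLW19}. These papers and their refinement~\cite{SY19} make separate estimates for the initial kernel, for its drift, and for the activations that change within a step. Their stated widths are at least quadratic in $n$ even for bounded $\kappa$, so they do not yield the theorem considered here.

Averaging the Jacobian along a step is from~\cite{OS19a}. Envelopes and nets are standard in empirical process theory, and Hand and Voroninski~\cite{HV18} combine them to study ReLU generators with fixed random weights. Our contribution is the envelope in Lemma~\ref{lem:key}, which replaces the three separate estimates by one scalar bound at linear width.

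\appendix

\section{General statement and proofs of the main results}

We use three textbook facts.
\begin{itemize}
\item \emph{Hoeffding's inequality}~\cite[Thm.~2.8]{BLM13}. The average of $k$ independent variables with values in an interval of length $L$ exceeds its mean by more than $t\ge0$ with probability at most $e^{-2kt^2/L^2}$.
\item \emph{Nets}~\cite[Cor.~4.2.13 and Sec.~4.4.1]{Ver18}. There is a set $\mathcal E$ of at most $9^n$ unit vectors in $\R^n$ (a $1/4$-net of the sphere) such that $\|M\|\le2\max_{a,b\in\mathcal E}a^TMb$ for every $M\in\R^{n\times n}$.
\item \emph{Gaussian concentration}~\cite[Thm.~5.6]{BLM13}. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $t\ge0$ with probability at most $e^{-t^2/(2L^2)}$.
\end{itemize}

The results of Section~\ref{sec:main} come from the next theorem, in which $U$ need not be circulant. The parameter $N$ sets both the scale of the initialization and the confidence. If $T$ is finite, $\sigma_n=0$ (that is, $\kappa=\infty$) is allowed.

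\begin{theorem}\label{thm:general}
Fix $y\in\R^n$, $\xi\in(0,1]$, $N\ge4n$, and $T\in\mathbb N\cup\{\infty\}$. Let $\Lambda\in[1,\infty)$ obey $\Lambda\ge\min(\eta T\beta^2,\kappa^2)$. Suppose that
\[
\omega=\frac{\xi\|y\|}{\beta\sqrt N}\qquad\text{and}\qquad k\ge c_0N\Big(\frac\Lambda\xi\Big)^6,
\]
where $c_0$ is a numerical constant. Then, with probability at least $1-e^{-N/5}$, all iterations $\tau\le T$ obey
\[
\|G(C_\tau)-(I-P^\tau)y\|\le\xi\|y\| .
\]
Consequently, by Proposition~\ref{prop:lin}, if $y=x+z$ with $x\in\mathrm{span}(w_1,\dots,w_p)$, then
\begin{equation}\label{eq:general}
\|G(C_\tau)-x\|\le(1-\eta\sigma_p^2)^\tau\|x\|+E_\tau(z)+\xi\|y\| .
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:dyn}}

Apply Theorem~\ref{thm:general} with $\xi=\epsilon/2$, $N=\nu^2n/4\ge4n$, $T=\infty$, and $\Lambda=\kappa^2$. Its hypotheses become~\eqref{eq:setting}. Finally, $n^2e^{-4n/5}\le(5/(2e))^2<0.85$ for all $n$. \qed

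\subsection{Proof of Theorem~\ref{thm:denoise}}

Apply Theorem~\ref{thm:dyn} conditionally on $z$. It remains to bound
\[
\phi(z)=E_\tau(z)-\tfrac\epsilon2\|x+z\|,
\]
which is a $\frac32$-Lipschitz function of $z$. We may assume $\varsigma>0$. The eigenvalues $1-(1-\eta\sigma_i^2)^\tau$ of $I-P^\tau$ lie in $[0,1]$. By the choice of $\tau$, they are at most $\sqrt{p/n}$ for $i>p$. Hence
\begin{equation}\label{eq:noise}
\E\big[E_\tau(z)^2\big]\le\frac{\varsigma^2}n\Big(p+(n-p)\frac pn\Big)\le\varsigma^2\frac{2p}n .
\end{equation}
Since $z$ is symmetric and $\|z+x\|+\|z-x\|\ge2\|z\|$, we also have
\[
\E\|x+z\|\ge\E\|z\|\ge\E\|z\|_1/\sqrt n=\varsigma\sqrt{2/\pi}\ge3\varsigma/4 .
\]
Thus $\E\phi\le\varsigma\sqrt{2p/n}-3\epsilon\varsigma/8$, and Gaussian concentration gives
\[
\Pr\Big[\phi(z)>\varsigma\frac{\sqrt{2p}+s}{\sqrt n}\Big]
\le\exp\Big(-\frac{2n}9\Big(\frac{3\epsilon}8+\frac s{\sqrt n}\Big)^2\Big)
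\le e^{-n\epsilon^2/32-2s^2/9}.
\]
A union bound completes the proof. \qed

\subsection{Comparison with the statements of Heckel and Soltanolkotabi}\label{app:compare}

\paragraph{The general theorem.}
Theorem~3 of~\cite{HS20a} asserts~\eqref{eq:general} up to a finite time, with probability $1-\delta-e^{-k^2}$. Its hypotheses include\footnote{We read the parameters of that theorem as $\alpha=\sigma_n$ and $\beta=\|U\|$, which is how they are used when Theorem~2 of~\cite{HS20a} is deduced from it.}
\[
\omega=\frac{\xi\|y\|}{\beta\kappa^2\sqrt n},\qquad \xi^{-2}\ge32\log(2n/\delta),\qquad k\gtrsim n\kappa^{18}\xi^{-8}.
\]
Take $N=n\kappa^4\ge4n$, $T=\infty$, and $\Lambda=\kappa^2$ in Theorem~\ref{thm:general}. This gives the same $\omega$ and requires only $k\ge c_0n\kappa^{16}\xi^{-6}$. It proves the assertion for every $\delta\ge e^{-n\kappa^4/5}$, and in particular for $\delta=1/n^2$. For smaller $\delta$, take $N=5\log(1/\delta)\le\xi^{-2}$. The width above still suffices, and the only change is that $\omega$ is smaller.

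The printed $\omega$ cannot work for every $\delta$. For $n=1$, $U=1$, $x=0$, $z\neq0$, and $\tau=0$, the assertion reads $|G(C_0)|\le2\omega$. As $k\to\infty$, the ratio $G(C_0)/\omega$ tends in law to a non-degenerate Gaussian. The failure probability thus tends to a positive constant that does not depend on $\xi$ or $\delta$.

\paragraph{The denoising theorem.}
Theorem~1 of~\cite{HS20a} asserts~\eqref{eq:denoise} with $s=0$ and probability $1-1/n^2-e^{-k^2}$, with no lower bound on $\epsilon$. Its proof replaces $E_\tau(z)^2$ by its expectation. If the noise term is understood in this mean-square sense, the assertion follows for every $\epsilon\in(0,1]$ from Theorem~\ref{thm:dyn} and~\eqref{eq:noise}.

Read literally, the assertion fails for small $\epsilon$. Fix $n\ge4$ and $\varsigma>0$, and take $p=1$, $x=0$, $U=\mathbf 1\mathbf 1^T+\theta I$ with $\theta>0$, and $\eta=1/\beta^2$. By~\eqref{eq:sigma} below, $\sigma_2^2=\dots=\sigma_n^2=\Sigma_{11}-\Sigma_{12}>0$. As $\theta\to0$, we have $\eta\sigma_1^2\to1/2$ and $\eta\sigma_2^2\to0$. Hence $\tau\to\infty$ and $f=1-(1-\eta\sigma_1^2)^\tau\to1$.

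For large $k$, Theorem~\ref{thm:general} applies both to our $\omega$ and to that of~\cite{HS20a}. Given $z$, it yields $\|G(C_\tau)\|\ge f|\langle w_1,z\rangle|-\epsilon\|z\|$ with probability at least $15/16$. The asserted bound is then violated whenever
\[
f|\langle w_1,z\rangle|-2\epsilon\|z\|>\varsigma\sqrt{2/n}.
\]
As $\theta,\epsilon\to0$, the probability of this event tends to $\Pr[|\mathcal N(0,1)|>\sqrt2]>0.15$. So the bound fails with probability above $0.14$, which exceeds $1/n^2+e^{-k^2}$.

\section{The generator follows the filter (proof of Theorem~\ref{thm:general})}\label{app:proof}

The proof uses one lemma, proved in Appendix~\ref{app:lemma}.

\begin{lemma}[Uniform law of large numbers]\label{lem:key}
Let $\|U\|\le1$ and $\gamma>0$, and let $c_1,\dots,c_k$ be independent standard Gaussian vectors. With probability at least $1-81^ne^{-k\gamma^2/8}$,
\[
\Big\|\frac1k\sum_{\ell=1}^kJ(c'_\ell)J(c''_\ell)^T-\Sigma\Big\|\le6\gamma
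\]
simultaneously for all choices of $c'_\ell,c''_\ell$ within distance $\gamma^2$ of $c_\ell$, $\ell=1,\dots,k$.
\end{lemma}

If $y=0$, all iterates vanish and there is nothing to prove. Otherwise we rescale. The substitution $(U,C,\eta)\to(U/\beta,\beta C,\eta\beta^2)$ changes neither the outputs nor $P$. Dividing $C_0$ and $y$ by the same positive number divides all iterates by that number. We may therefore assume
\[
\beta=\omega=1,\qquad\text{so that}\qquad\xi\|y\|=\sqrt N .
\]
Set $\gamma=\xi/(1200\Lambda)$ and $c_0=4\cdot1200^4$; we have not optimized these constants. The assumption on $k$ then reads
\begin{equation}\label{eq:width}
2\Lambda\|y\|/\sqrt k\le\gamma^2 .
\end{equation}

\paragraph{Step I: The initialization.}
The channels are i.i.d., $\sum_\ell v_\ell=0$, and $\|v\|=1$. Hence
\[
\E\|G(C_0)\|^2=\sum_{i=1}^n\mathrm{Var}\big(\relu\langle u_i,c_1^0\rangle\big)\le\frac n2\le\frac N8 .
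\]
By Cauchy--Schwarz, $G$ is $1$-Lipschitz in the Frobenius norm. Since $(0.99-1/\sqrt8)^2/2>0.202$, Gaussian concentration shows that
\begin{equation}\label{eq:init}
\|G(C_0)\|\le0.99\sqrt N=0.99\,\xi\|y\|
\end{equation}
except with probability $e^{-0.202N}$. By~\eqref{eq:width}, $k\gamma^2/8\ge N/(2\gamma^2)\ge8N$, while $81^n\le e^{2N}$. So the conclusion of Lemma~\ref{lem:key} holds for the columns of $C_0$ except with probability $e^{-6N}$. As $N\ge4$, the two failure probabilities sum to at most $e^{-N/5}$. From now on we assume both events.

\paragraph{Step II: An exact recursion.}
For all $c,c'$, the fundamental theorem of calculus gives
\[
\relu(Uc')-\relu(Uc)=\int_0^1J\big((1-\lambda)c+\lambda c'\big)(c'-c)\,d\lambda .
\]
Apply this to each channel in~\eqref{eq:gd} and use $v_\ell^2=1/k$. We obtain $r_{t+1}=(I-\eta K_t)r_t$ with
\[
K_t=\int_0^1\frac1k\sum_{\ell=1}^kJ\big((1-\lambda)c_\ell^t+\lambda c_\ell^{t+1}\big)J(c_\ell^t)^T\,d\lambda .
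\]
Equivalently, $r_{t+1}=Pr_t+\eta(\Sigma-K_t)r_t$, and therefore
\begin{equation}\label{eq:unroll}
r_i=P^ir_0+\eta\sum_{j<i}P^{i-1-j}(\Sigma-K_j)r_j\qquad\text{for all }i\ge0 .
\end{equation}

\paragraph{Step III: A scalar induction.}
Let $S_t=\eta\sum_{j<t}\|r_j\|$. We show that $S_t\le2\Lambda\|y\|$ for all $t\le T$. This is clear for $t=0$. Suppose it holds for some $t\le T$.

By~\eqref{eq:gd} and~\eqref{eq:width}, the path of each channel up to time $t$ has length at most $S_t/\sqrt k\le\gamma^2$. Lemma~\ref{lem:key} thus gives $\|K_j-\Sigma\|\le6\gamma$ for all $j<t$. By~\eqref{eq:unroll} and $\|P\|\le1$,
\begin{equation}\label{eq:close}
\|r_t-P^tr_0\|\le6\gamma S_t\le0.01\,\xi\|y\| .
\end{equation}
Now let $t<T$. Since $\|P\|=1-\eta\sigma_n^2$, we have $\eta\sum_{i\le t}\|P\|^i\le\min(\eta T,\kappa^2)\le\Lambda$. Take norms in~\eqref{eq:unroll}, multiply by $\eta$, and sum over $i\le t$. This gives
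\[
S_{t+1}\le\Big(\eta\sum_{i\le t}\|P\|^i\Big)\big(\|r_0\|+6\gamma S_t\big)\le\Lambda\big(1.99\|y\|+0.01\|y\|\big)=2\Lambda\|y\|,
\]
where we used~\eqref{eq:init} and~\eqref{eq:close}. The induction is complete, and~\eqref{eq:close} holds for every $t\le T$.

\paragraph{Concluding the proof.}
By the definition of the residual,
\[
G(C_\tau)-(I-P^\tau)y=(r_\tau-P^\tau r_0)+P^\tau G(C_0).
\]
By~\eqref{eq:close} and~\eqref{eq:init}, the right side has norm at most $\xi\|y\|$. \qed

\section{The channel-wise envelope (proof of Lemma~\ref{lem:key})}\label{app:lemma}

For $c\in\R^n$, let $\Pi(c)$ be the projection onto the coordinates $i$ with $u_i\ne0$ and $|\langle u_i,c\rangle|\le\gamma^2\|u_i\|$. Moving $c$ by at most $\gamma^2$ cannot change the activation of any other coordinate. Since $\|U\|\le1$, it follows that
\[
\|(J(c')-J(c))^Ta\|\le\|\Pi(c)a\|\qquad\text{for all $a$, whenever }\|c'-c\|\le\gamma^2 .
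\]
Fix unit vectors $a,b$, and let $c',c''$ be within distance $\gamma^2$ of $c$. Replacing one factor at a time and using $\|J(\cdot)\|\le1$, we get
\[
a^TJ(c')J(c'')^Tb\ \le\ X(c):=a^TJ(c)J(c)^Tb+\|\Pi(c)a\|+\|\Pi(c)b\| .
\]
The envelope $X$ takes values in $[-1,3]$. For a standard Gaussian $c$, each coordinate is kept by $\Pi(c)$ with probability at most $2\gamma^2/\sqrt{2\pi}\le\gamma^2$. Hence $\E\|\Pi(c)a\|\le(\E\|\Pi(c)a\|^2)^{1/2}\le\gamma$, and likewise for $b$. Thus $\E X\le a^T\Sigma b+2\gamma$. By Hoeffding's inequality,
\[
\frac1k\sum_{\ell=1}^kX(c_\ell)\le a^T\Sigma b+3\gamma
\]
except with probability $e^{-k\gamma^2/8}$. Take a union bound over the at most $81^n$ pairs $a,b\in\mathcal E$. On the resulting event, every matrix $M=\frac1k\sum_\ell J(c'_\ell)J(c''_\ell)^T-\Sigma$ allowed in the lemma obeys $\max_{a,b\in\mathcal E}a^TMb\le3\gamma$. Therefore $\|M\|\le6\gamma$. \qed

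\section{The matrix \texorpdfstring{$\Sigma$}{Sigma} for convolutional generators}\label{app:circ}

For completeness we recall this computation from~\cite{HS20a}. Two half-spaces through the origin whose normals form an angle $\vartheta$ intersect in a set of Gaussian measure $(\pi-\vartheta)/(2\pi)$. If $U$ is the circulant matrix of $u$, all its rows have norm $\|u\|$, and so
\begin{equation}\label{eq:sigma}
\Sigma_{ij}=\langle u_i,u_j\rangle\Pr\big[\langle u_i,c\rangle>0,\ \langle u_j,c\rangle>0\big]
=\|u\|^2\,g\Big(\frac{\langle u_i,u_j\rangle}{\|u\|^2}\Big),
\end{equation}
where $g(t)=\frac t2\big(1-\frac{\arccos t}\pi\big)$. The inner product $\langle u_i,u_j\rangle$ is the circular autocorrelation $\rho$ of $u$ at lag $i-j$. Thus $\Sigma$ is symmetric and circulant. The sampled sines and cosines therefore form an eigenbasis, and the eigenvalues are the entries of $\|u\|^2Fg(\rho/\|u\|^2)$. Their square roots are the dual kernel.

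\end{document}
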